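# Three Heads Break Serialization Rigidity in Row-Major Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) proved that one relative-score attention head on a row-major $n\times n$ grid is exactly $D_4$-equivariant only if it keeps at most three offset classes. We determine how far this rigidity extends to multi-head layers that are equivariant for all queries, keys, and values. Let $n\ge5$. With two heads whose scores are affine in the key, as in RoPE and relative-bias attention, such a layer commutes with every permutation that preserves the $D_4$-orbits of cells. No stack of these layers predicts all forced Sudoku digits. With three heads the obstruction disappears: three explicit relative-bias tables give a layer whose symmetry group is exactly $D_4$. For $n\ge6$, stacks of $O(n)$ equivariant three-head layers and unrestricted cellwise maps compute every equivariant function of non-constant boards at all interior cells. Four heads also reach the boundary. The construction relies on cancellation, and its $\Theta(1/n)$ neighbor contrast per unit of output weight is optimal for any number of position-only heads.

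## 1 Introduction

A square board has eight symmetries, and row-major order conceals most of them. Hong et al. (2026) show that a relative-score head which respects all eight must give up almost all positional information. On a Sudoku board, it can tell only whether an offset is zero, even, or odd. They note that this result concerns a single component, and they pursue the symmetry through training.

An attention layer, however, sums several heads, and only the sum has to be equivariant. Existing structure theory suggests that this freedom is limited. Without positional terms, a symmetry of a multi-head layer can only permute clusters of heads (Ông & Bökman, 2026). One might therefore expect rigidity to hold for any number of heads.

The softmax denominator defeats this expectation. On a $9\times9$ board, consider the fourteen offsets $\pm17,\pm26,\dots,\pm71$. Exactly six of them land on the board from each interior cell, and exactly seven from each boundary cell. A denominator that counts them detects the boundary, which is where row-major offsets misreport adjacency. Two heads with this denominator can cancel the counting offsets from their numerators. A third can then remove the incorrect rows. What remains is an exact two-dimensional stencil.

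We prove the following.

- **Two-head rigidity.** For $n\ge5$, equivariant layers with two key-affine heads cannot encode grid adjacency, and stacking them does not help.
- **Three-head construction.** For $n\ge5$, three heads give a layer with symmetry group exactly $D_4$. The token order is unchanged, and no separators or absolute embeddings are used.
- **Universality.** For $n\ge6$, with unrestricted cellwise maps, three heads per layer compute all equivariant functions of non-constant boards at interior cells. Four compute them at every cell.
- **Cost.** With position-only heads, the best contrast between true neighbors and line breaks is $\Theta(1/n)$ per unit of output weight.

## 2 Related Work

**Equivariant attention.** The closest result is the single-head theorem of Hong et al. (2026). Romero & Cordonnier (2021) obtain equivariance from two-dimensional positional encodings. Ông & Bökman (2026) characterize equivariant multi-head layers when the group acts on channels, and Chen & Wang (2026) extend this to looped layers. Shahverdi et al. (2026) derive layerwise equivariance from identifiability. Our construction has a different form: no head is equivariant, and the group does not permute the heads.

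**What relative positions can express.** Cordonnier et al. (2020) express convolutions with one head per stencil entry, using two-dimensional offsets. Kazemian et al. (2026, Theorem C.6) show that a single sequence-relative bias cannot isolate a periodic neighborhood in causal attention. Luo et al. (2022) show that relative encodings are not universal because of constant inputs, which we exclude for that reason.

**Borrowed ideas.** Boundaries are known to reveal absolute position in convolutional networks (Islam et al., 2020) and in causal attention (Haviv et al., 2022). Differences of softmax maps appear in Ye et al. (2025). Comparing complex poles is a classical route to identifiability (Fefferman, 1994). Our universality proof simulates color refinement, as in Xu et al. (2019).

## 3 Certified Layers

### 3.1 Layers and their symmetry groups

Let $\Lambda=\{0,\dots,n-1\}^2$, $N=n^2$, $p(r,c)=nr+c$, and $d(u,v)=p(v)-p(u)$. An unmasked layer with $H$ heads and finite scores computes

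$$
\operatorname{Att}(Q,K,V)=\sum_{h=1}^H A_h(Q,K)\,V\,W_h,\qquad A_h(Q,K)=\operatorname{softmax}_v\big(\ell^h_{d(u,v)}(Q_u,K_v)\big).
$$

A head is *key-affine* if every $\ell_d(q,\cdot)$ is affine. This includes RoPE (Su et al., 2024), additive relative biases (Raffel et al., 2020), and all scores $q^\top M_dk+b_d$. A head is *positional* if every $\ell_d$ is constant.

A permutation $\pi$ of the cells acts by $(\pi X)_{\pi u}=X_u$. The *symmetry group* of a layer consists of those $\pi$ for which $\operatorname{Att}(\pi Q,\pi K,\pi V)=\pi\operatorname{Att}(Q,K,V)$ for all $Q,K,V$. The layer is *certified* if this group contains $D_4$.

For even $n$, the *offset classes* are $\{0\}$ and the nonzero offsets. For odd $n$, they are $\{0\}$, the nonzero even offsets, and the odd offsets. A function of the offset is *tied* if it is constant on each class. The **single-head theorem** (Hong et al., 2026, Theorem 4.1) states that $A(Q,K)V$ is certified if and only if $d\mapsto\ell_d$ is tied.

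Let $\Gamma_n$ be the group of all permutations that map each $D_4$-orbit of cells onto itself. It preserves the class of $d(u,v)$, because for odd $n$ the parity of $p$ is constant on orbits.

### 3.2 Tables and kernels

A *table* is a real function $F$ on the offsets $-(N-1),\dots,N-1$. Its *window sum* at $u$ is $Z_F(u)=\sum_vF(d(u,v))$. A positional head is given by a positive table $a=\exp\ell$, with

$$A(u,v)=a(d(u,v))/Z_a(u).$$

An *$H$-head kernel* is a matrix $M=\sum_{h=1}^Hw_hA_h$ with positional heads and real weights. It defines the layer $V\mapsto MVW$ for any $W\ne0$. We write $J$ for the all-ones matrix, so $J/N$ is the uniform head.

### 3.3 Certified networks

A *certified network* composes cellwise maps, shared by all cells, with residual updates $X\leftarrow X+\operatorname{Att}(X,X,X)$ by certified layers. Such a network is equivariant whatever its cellwise maps are.

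## 4 The Head Threshold

### 4.1 Two heads cannot see the grid

**Theorem 4.1 (Two-head rigidity).** *Let $n\ge5$. The symmetry group of every certified layer with at most two key-affine heads contains $\Gamma_n$. Hence every certified network built from such layers commutes with $\Gamma_n$.*

The single-head conclusion itself already fails with two heads, since they can reveal which orbit a cell belongs to (Lemma A.4). The theorem shows that a large symmetry survives nonetheless. For $n=9$, the group $\Gamma_n$ has order $(4!)^8(8!)^6>10^{38}$. Appendices A.1–A.3 give the proof.

### 4.2 Three heads recover it

Let $B=\{\pm(kn-1):2\le k\le n-1\}$. Define the table

$$
s(d)=\begin{cases}1/6,&d\equiv\pm1,\pm n\pmod N,\\ 1/12,&d\equiv\pm n\pm1\pmod N,\\0,&\text{otherwise},\end{cases}
$$

and put $S(u,v)=s(d(u,v))$. For an interior cell $u$, the row $S(u,\cdot)$ is a weighted average over its eight neighbors. Let $D_{\rm int}$ be the diagonal indicator of the interior cells.

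**Theorem 4.2 (Three-head construction).** *Let $n\ge5$. The heads with tables*

$$
a_1=\mathbf 1_B+ns+\tfrac2N,\qquad a_2=\mathbf 1_B+n\mathbf 1_{\{0\}}+\tfrac2N,\qquad a_3=s+\tfrac1N
$$

*satisfy*

$$
A_1-A_2-A_3=\frac{D_{\rm int}(S-I)}{4n-2}-\frac I2-\frac J{2N}.\tag{1}
$$

*The symmetry group of this kernel is exactly $D_4$.*

None of the three tables is tied, so no head is certified. Nor can $D_4$ permute the heads, since a group of order eight acting on three objects fixes one.

The tables are ordinary relative biases. RoPE can also realize them if it has query and key biases and $N$ distinct frequencies $\theta_j\in(0,\pi)$. Indeed, by the Vandermonde determinant, the functions $\cos\theta_jd$ and $\sin\theta_jd$ span all tables.

### 4.3 Universality

A *board* assigns a symbol from a fixed finite alphabet to each cell.

**Theorem 4.3 (Universality).** *Let $n\ge6$, and let $\Phi$ be any $D_4$-equivariant map from boards to arrays of per-cell outputs. There is a certified network with $O(n)$ layers, each with at most three positional heads, that outputs $\Phi(\xi)_u$ for every non-constant board $\xi$ and every interior cell $u$. With at most four positional heads per layer, the same holds at every cell.*

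Constant boards must be excluded, because any relative-score network gives all their cells the same output.

### 4.4 Positional vocabulary and its cost

Hong et al. measure positional information by the dimension of a space of invariant kernels. This dimension grows in two steps.

**Proposition 4.4.** *The linear span of the certified $H$-head kernels has dimension $\Theta(1)$ for $H=1$, $\Theta(n^2)$ for $H=2$, and $\Theta(n^4)$ for $H\ge3$.*

The stencil in Eq. (1) is small compared with the heads that produce it. To quantify this, compare two kinds of pairs that both have offset $1$:

$$
\gamma(M)=\min_{(r,c)\text{ interior}}M\big((r,c),(r,c+1)\big)-\max_{0\le r\le n-2}M\big((r,n-1),(r+1,0)\big).
$$

**Proposition 4.5.** *For $n\ge5$, every kernel $M=\sum_hw_hA_h$ satisfies $\gamma(M)\le\sum_h|w_h|/(n-2)$, regardless of the number of heads. The kernel in Eq. (1) has $\gamma=1/(24n-12)$ and $\sum_h|w_h|=3$.*

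## 5 Consequences for Sudoku

Mask the two top corners of a solved Sudoku board. Both digits are forced, and they differ. Exchanging these two cells belongs to $\Gamma_9$ and fixes the input. By Theorem 4.1, a certified network with two key-affine heads per layer predicts the same distribution at both. It therefore gives probability at most $1/2$ to one of the correct digits, at any depth and width.

In the other direction, the map that returns each cell's forced digit, or a blank if there is none, is equivariant. By Theorem 4.3, a certified three-head network predicts every forced interior digit in all eight views. A four-head network predicts every forced digit. Row-major order is thus compatible with both exact symmetry and exact solving.

## 6 Limitations and Discussion

Theorem 4.1 assumes key-affine scores and certification of each layer for independent $Q,K,V$. It does not cover networks that are equivariant only as a whole. For example, the three heads of Eq. (1) can be placed in three consecutive one-head layers that write to the same channel.

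Theorem 4.3 uses exact arithmetic and places no size bound on the cellwise maps. It concerns representation, and we make no claim about training. We do not know whether three heads suffice for universality at boundary cells.

## 7 Conclusion

For key-affine heads and $n\ge5$, three is the smallest number of heads with which a row-major layer has exactly the symmetries of the square. The geometry comes from the softmax denominators, and extracting it with positional heads requires cancellation of order $n$.

## A Proofs

Throughout, $n\ge5$. A *displacement* is a pair $\delta=(x,y)$ with $|x|,|y|\le n-1$. For a table $F$, write $F(x,y)=F(nx+y)$. Since different displacements can share an offset,

$$
F(x,-y)=F(x-1,n-y)\qquad(1\le y\le n-1,\ x\ge2-n).\tag{2}
$$

The reflections $\sigma(x,y)=(x,-y)$, $\nu(x,y)=(-x,y)$, and $\tau(x,y)=(y,x)$ also denote the corresponding maps on cells. A cell $u$ *sees* $\delta$ if $u+\delta\in\Lambda$. The cells that see $\delta$ form a rectangle $R(\delta)$, which contains a corner of the grid. Let $\Omega$ be the set of cells with $r,c\le(n-1)/2$.

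### A.1 Rigidity up to scalars

We first extend the scalar form of the single-head theorem.

**Lemma A.1.** *Suppose that for each $g\in D_4$ there is $\chi_g\neq0$ with $F(g\delta)=\chi_gF(\delta)$ for all $\delta$ in the quadrant $\{0,\dots,n-1\}^2$. Then the table $F$ is tied.*

*Proof.* Assume $F\ne0$. If $\chi_\sigma\ne1$, then $F(x,0)=0$ for all $x\ge0$, and so $F(0,y)=0$ by $\tau$. Equation (2) and induction on $x$ then give $F=0$. Hence $\chi_\sigma=1$.

For $x,y\ge1$, Eq. (2) and its conjugate by $\tau$ now give

$$F(x,y)=F(x-1,n-y)=F(n-x,y-1).$$

Applying each identity twice shows that, on the nonzero points of the quadrant, $F$ depends only on the parities of $x$ and $y$. Applying each once shows that it depends only on the offset class.

Some $k\in\{0,1,2\}$ therefore has $F(k,0)=F(0,k)\ne0$. Since $\nu$ fixes $(0,k)$, we get $\chi_\nu=1$. Since $\sigma\nu(k,0)=\nu(k,0)$, we get $\chi_{\sigma\nu}=1$. The four reflected quadrants cover all displacements. ∎

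In particular, if the four corner rows of a certified kernel are nonzero multiples of one table, then that table is tied.

### A.2 Two positional heads

**Proposition A.2.** *Let $M$ be a certified kernel with at most two heads. For every cell $u$ other than the center of an odd grid, $M(u,v)$ depends only on the class of $d(u,v)$. Consequently, $M$ commutes with $\Gamma_n$.*

The consequence holds because rows in one orbit have the same class values, and the central row is constant on orbits.

*Proof.* Let the tables be $a,b$, scaled so that $a(0)=b(0)=1$. If $a=b$ or $w_1w_2=0$, Lemma A.1 applies directly. Otherwise, put $\Delta=b-a$ and $E=\operatorname{span}(a,b)$, and define

$$
m_u=\frac{w_1a}{Z_a(u)}+\frac{w_2b}{Z_b(u)}=h_ua+f_u\Delta\in E,\qquad f_u=\frac{w_2}{Z_b(u)}\ne0.
$$

Certification means that

$$
m_{gu}(g\delta)=m_u(\delta)\qquad(u\in R(\delta),\ g\in D_4).\tag{3}
$$

In particular, $h_u=M(u,u)$ is constant on orbits.

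The window sums of $a$ and $\Delta$ determine $m_u$. Two of the tables $m_u$ are parallel exactly when the ratios $Z_\Delta/Z_a$ agree. Indexing cells by position,

$$
Z_F(i)-Z_F(i-1)=F(-i)-F(N-i).\tag{4}
$$

For $i=p(r,c)$ with $r\ge1$, two such steps give

$$
Z_F(i)-Z_F(i-2)=F(-r,-c)+F(-r,1-c)-F(n-r,-c)-F(n-r,1-c).\tag{5}
$$

Call a set of cells *pure*, with *slope* $t$, if $f=th$ on it. Call $\delta$ *active* if $\Delta(\delta)\ne0$ and $R(\delta)$ is not pure. Equivalently, $u\mapsto m_u(\delta)$ is not a constant multiple of $h$ on $R(\delta)$. Equation (3) gives two facts:

- Every image of an active displacement is active.
- If $\delta$ is active, a subset of $R(\delta)$ is pure if and only if its images are pure.

**Step 1: an equivariant basis.** Suppose that $h$ vanishes at the corners or that some displacement is active. We find a basis $P,L$ of $E$ and a character $\chi:D_4\to\{\pm1\}$ such that

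$$
m_u=\alpha_uP+\beta_uL,\qquad\alpha_{gu}=\alpha_u,\qquad\beta_{gu}=\chi(g)\beta_u,\qquad\beta=0\text{ at the corners}.\tag{6}
$$

*Case 1: $h$ vanishes at the corners.* The corner rows are multiples of $\Delta$, so $\Delta$ is tied. Choose $k\in\{1,2\}$ with $\Delta(k,0)\ne0$. Every cell sees one of $(\pm k,0)$, which $\sigma$ fixes, so Eq. (3) gives $f_{\sigma u}=f_u$. Likewise, $f_{\nu u}=f_u$. For $u\in\Omega$, adding Eq. (3) at $(k,0)$ and $(0,k)$ gives $f_{\tau u}=f_u$. Thus $f$ is invariant, and Eq. (6) holds with $P=\Delta$, $L=a$, and $\chi=1$.

From now on, $h\ne0$ at the corners.

*Case 2: some active $\delta=(x,y)$ has a coordinate of absolute value at least $n/2$.* By symmetry, take $x\ge0$ and $y\ge n/2$, and set $j=n-y$.

Suppose $(x',y')$ is active, with $1\le x'\le x$ and $y'\in\{j,n-j\}$. Then $(x'-1,n-y')$ is active. Indeed, $\Delta$ is nonzero there by Eq. (2), and its rectangle contains $R(\delta)$. Descending, we obtain an active $\delta_0=(0,y')$ with $y'\in\{j,n-j\}$.

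Let $\Sigma$ be the first $j$ columns. Then $R(\delta)\subseteq\Sigma\subseteq R(\delta_0)$. Because $\nu$ fixes $\delta_0$, Eq. (3) gives

$$m_{g\nu u}=m_{gu}\qquad(u\in\Sigma,\ g\in D_4).\tag{7}$$

So $\Sigma\cap\Omega$ is not pure. It contains a corner, and therefore its tables $m_u$ span $E$.

Some active $\delta_1$ is seen by all of $\Omega$. If $y'=j$, take $\delta_1=\delta_0$. Otherwise, $\Delta(-1,j)=\Delta(0,-y')\ne0$ and $R(-1,j)\supseteq\nu(\Sigma\cap\Omega)$. Thus $(-1,j)$ is active, and we take $\delta_1=(1,j)$.

Define a linear map $\rho_g:E\to E$ by $(\rho_gF)(0)=F(0)$ and $(\rho_gF)(g\delta_1)=F(\delta_1)$. This is well defined because $\Delta(0)=0\ne\Delta(g\delta_1)$. By Eq. (3), $\rho_gm_u=m_{gu}$ for $u\in\Omega$.

Since $\tau\Omega=\Omega$, we have $\rho_{g\tau}=\rho_g\rho_\tau$. Equation (7) gives $\rho_{g\nu}=\rho_g$. As $\tau$ and $\nu$ generate $D_4$, the map $\rho$ is a representation. As $\Omega$ meets every orbit, $\rho_gm_u=m_{gu}$ for all $u$.

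The table $P=m_{(0,0)}$ is fixed by $\rho_\tau$ and by $\rho_\nu=\mathrm{id}$. Let $L$ span an invariant complement. This gives Eq. (6).

*Case 3: active displacements exist, and all their coordinates have absolute value below $n/2$.* Choose an active $\delta=(x,y)$ with $0\le x\le y$. Then $y\ge1$. By Eq. (2), $\Delta$ is nonzero at $\delta'=(x-1,n-y)$. This displacement is not active, so $R(\delta')$ is pure.

Hence $U=R(\delta)\cap R(\delta')$ and all its images are pure. The sets $U$ and $\nu U$ overlap and cover the first $y$ columns. The images of this strip overlap at the corners. So the boundary frame of width $y$ is pure, with some slope $t$.

Take $P=a+t\Delta$, $L=\Delta$, $\alpha=h$, and $\beta=f-th$. The corner rows show that $P$ is tied. Every cell outside the frame sees $\delta$, so Eq. (3) gives $\beta_{gu}=\beta_u\Delta(\delta)/\Delta(g\delta)$ for all $u$. Since $\beta$ is not identically zero, this ratio is a character.

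**Step 2: the basis forces tied rows.** Assume Eq. (6). The corner rows show that $P$ is tied. Let $Y=\{u:\beta_u\ne0\}$, and let $\mathcal D$ be the set of displacements seen by cells of $Y$. Both sets are invariant, and $L(\delta)=\chi(g)L(g\delta)$ on $\mathcal D$.

The displacements $(-r,y)$ and $(n-r,y-1)$ acquire the same offset under $\tau$. The displacements $(-r,y)$ and $(n-r,y+1)$ do so under the rotation $(x,y)\mapsto(-y,x)$. Every $F\in E$ therefore agrees on any such pair lying in $\mathcal D$. It follows that

$$
\text{if the four displacements in Eq. (5) lie in }\mathcal D,\text{ then }m_i=m_{i-2}.\tag{8}
$$

If $Y$ contains no cell other than the center, we are done. Otherwise, let $j<(n-1)/2$ be the least column index in $Y$. Choose $u=(r,j)\in Y$ with $r\ge(n-1)/2$.

Suppose $j\ge1$. Then $u$ sees $(-r,-j)$ and $(-r,1-j)$, while $\tau u$ sees $(n-r,-j)$ and $(n-r,1-j)$. By Eq. (8), the cell two positions before $u$ lies in $Y$. That cell is $(r,j-2)$ or $(r-1,n-1)$. Either contradicts the minimality of $j$.

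Thus $j=0$, and $r\le n-2$ because $Y$ has no corner. The orbit of $u$ sees every $(x,y)$ with $|y|\le r$. So Eq. (8) applies at all cells $(n-1,c)$ with $c\le r$. Move left from $(n-1,r)\in Y$ in steps of two. We cannot reach the corner, so we reach $(n-1,1)$.

Hence $(n-2,0)\in Y$, and we may repeat the argument with $r=n-2$. Taking one further step gives

$$m_{(n-1,n-2)}=m_{(n-1,1)}=m_{(n-2,n-1)}.$$

The last two cells are the images of the first under $\sigma$ and $\tau$, so $\chi=1$.

Now $\mathcal D$ consists of all displacements except $(\pm(n-1),\pm(n-1))$. Two of these four share their offsets with $\pm(n-2,1)$. The other two have offsets $\pm(N-1)$, which no cell of $Y$ sees. Redefining $L$ at $\pm(N-1)$ to be $L(n-2,1)$ makes it invariant, hence tied. So every row of $M$ is tied.

**Step 3: no active displacement.** It remains to treat the case where $h\ne0$ at the corners and nothing is active. Then $m_u(\delta)=h_u\kappa(\delta)$ on $R(\delta)$, for a $D_4$-invariant function $\kappa$ of displacements. If $R(\delta)$ is not pure, then $\Delta(\delta)=0$ and $\kappa(\delta)=a(\delta)$.

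For $0\le x\le n-2$ and $1\le y\le n-1$, call $(x,y)$ a *break* if $\kappa(x,y)\ne\kappa(x+1,n-y)$. If there is no break, then $\kappa$ depends only on the offset, and Lemma A.1 finishes the proof. We show that a break is impossible.

At a break, $(x,y)$ and $(x+1,y-n)$ share an offset but have different values of $\kappa$. So $\Delta\ne0$ at that offset, and the two rectangles are pure with different slopes. The same applies to the negated displacements. This has three consequences:

- Each grid row $r\le n-2-x$ consists of two pure runs with different slopes, of lengths $n-y$ and $y$.
- Each grid row $r\ge x+1$ consists of two such runs, of lengths $y$ and $n-y$.
- The first $n-y$ cells of row $1$ have the slope of $(0,0)$.

The top row shows that all breaks have the same $y=y_0$. Row $2$ shows that a break with $x\le1$ forces $y_0=n/2$. Also, $\Delta(\delta)=0$ whenever $R(\delta)$ meets both runs of the top row or both runs of the bottom row.

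*Suppose $2\le y_0\le n-2$.* Then $\Delta$ vanishes at $(-1,0)$, $(-1,1)$, $(n-1,0)$, and $(n-1,1)$. There are no breaks at $(0,1)$ or $(0,n-1)$, so $\kappa(-1,0)=\kappa(n-1,1)$ and $\kappa(-1,1)=\kappa(n-1,0)$. Equation (5) gives $m_{(1,0)}=m_{(0,n-2)}$. These cells have different slopes, a contradiction.

*Suppose $y_0\in\{1,n-1\}$.* There are no breaks with $x\le1$ or with $y\in\{2,n-2\}$. Thus, for $k\ge1$, the value $\kappa(0,k)=\kappa(2,k)=\kappa(k,2)$ depends only on the parity of $k$. Denote its two values by $\kappa_{\rm odd}$ and $\kappa_{\rm even}$.

Apply Eq. (4) between $(0,n-1)$ and $(1,0)$. Since $\Delta(-1,0)=\Delta(n-1,0)=0$, the sum $Z_\Delta$ is unchanged. The slopes differ, so $Z_\Delta\ne0$ at both cells and $\kappa(1,0)\ne\kappa(n-1,0)$. Therefore $n$ is odd and $\kappa_{\rm odd}\ne\kappa_{\rm even}$. Moreover, $Z_\Delta\ne0$ at every cell having either slope. Between two cells with the same one of these slopes, equality of $Z_\Delta$ thus forces equality of $Z_a$.

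- If $y_0=n-1$, apply Eq. (4) between $(0,1)$ and $(0,2)$. Here $\Delta(0,-2)=\Delta(n-1,n-2)=0$. Hence $\kappa(0,2)=\kappa(n-1,n-2)=\kappa(n-2,2)$.
- If $y_0=1$, apply it between $(1,1)$ and $(1,2)$. Here $\Delta(-2,n-2)=\Delta(n-1,-2)=0$. Hence $\kappa(2,n-2)=\kappa(n-1,2)$.

Each equality says that $\kappa_{\rm odd}=\kappa_{\rm even}$, a contradiction. ∎

### A.3 Proof of Theorem 4.1

If $W_1,W_2$ are linearly independent, certification for all $V$ makes each head certified. The single-head theorem then applies, as it does when only one head contributes. We may therefore assume that $W_h=w_hW$ with $W\ne0$ and $w_1w_2\ne0$. Put $M=w_1A_1+w_2A_2$.

Permutations carry $(Q_u,K_u)$ along with $u$. So we may fix its value and regard each row as a function of the remaining keys. The unnormalized weights at offset $d$ are

$$a(d)e^{\langle\lambda_d,K_v\rangle}\quad\text{and}\quad b(d)e^{\langle\mu_d,K_v\rangle},$$

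where $a(0)=b(0)=1$ and $\lambda_0=\mu_0=0$. Call $d$ *keyed* if $(\lambda_d,\mu_d)\ne0$.

If no row depends on the remaining keys, Proposition A.2 applies. Otherwise, certification makes a whole orbit of nonzero displacements keyed. Any such orbit contains two distinct positive offsets, so the corner $(0,0)$ sees at least two keyed cells.

Restrict the keys to $K_v=z_v\omega$, where $\langle\cdot,\omega\rangle$ separates the distinct vectors among $0,\lambda_d,\mu_d$. The exponents are now scalars. Within a row, we index them by cells.

**The keyed offsets are tied.** Suppose a corner row sees two keyed cells but is independent of a keyed variable $z_v$. Differentiating gives

$$w_1\lambda_vA_1(u,v)A_1(u,v')+w_2\mu_vA_2(u,v)A_2(u,v')=0\qquad(v'\ne v).$$

Comparison with $v'=u$ shows that the two unnormalized weights agree at every $v'\ne v$. The denominators thus have the form $C+\alpha$ and $C+\beta$, where $\alpha,\beta$ are the weights at $v$. The equation for $v'=u$ becomes

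$$\frac{w_1\lambda_v\alpha}{(C+\alpha)^2}+\frac{w_2\mu_v\beta}{(C+\beta)^2}=0.$$

The second keyed cell makes $C$ range over an interval. Hence $\alpha=\beta$ identically and $w_1=-w_2$. This corner row vanishes, so all four do. The heads then agree at every offset and $M=0$, contrary to assumption.

So the row of $(0,0)$ depends on exactly its keyed cells. By certification, every corner row depends on at least two keys, so the same is true at each corner. Lemma A.1 shows that the indicator of keyed offsets is tied. Each corner therefore sees at least $(N-1)/2\ge12$ keyed cells.

**Comparing poles.** Let $Z_1,Z_2$ be the denominators at $(0,0)$, viewed as entire functions of $z$. After exchanging the heads if necessary, $Z_1$ depends on at least three variables. It has complex zeros, and its gradient never vanishes. Fix a small connected piece $\mathcal Z$ of its zero set.

Any denominator $Z$ that vanishes on $\mathcal Z$ is a constant multiple of $Z_1$. To see this, write $\nabla Z=\theta\nabla Z_1$ on $\mathcal Z$. For each variable $z_v$ on which $Z_1$ depends, this expresses $\theta$ as a function of $z_v$ alone. Any two such variables vary independently on $\mathcal Z$, so $\theta$ is constant. Each partial derivative of $Z-\theta Z_1$ depends on one variable and vanishes on an open set of its values. Thus $Z=\theta Z_1$.

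Fix $g\in D_4$. Use primes for the row of the corner $g(0,0)$, pulled back by $g$. Then $w_1A_1+w_2A_2=w_1A_1'+w_2A_2'$ as meromorphic functions.

*Suppose $Z_2$ is not a multiple of $Z_1$.* The diagonal entry $w_1/Z_1+w_2/Z_2$ has a pole along $\mathcal Z$, so some $Z_i'$ is a multiple of $Z_1$. They cannot both be, since then $1/Z_2$ would be a multiple of $1/Z_1$.

Each entry of $w_1A_1-w_iA_i'$ has the form $c_ve^{\lambda_vz_v}/Z_1$ and is finite at generic points of $\mathcal Z$. Hence every $c_v$ is zero. Summing entries gives $w_1=w_i$, so the primed and unprimed heads agree up to order.

Thus $(a,\lambda)+(b,\mu)$ is preserved by $g$ on the quadrant, and $(a,\lambda)-(b,\mu)$ is preserved up to one sign. By Lemma A.1, both heads are tied, and they commute with $\Gamma_n$.

*Suppose $Z_2$ is a multiple of $Z_1$.* The row is nonzero, so it has a pole along $\mathcal Z$. Hence one primed denominator is a multiple of $Z_1$. The other is too, since otherwise the preceding case would apply with the two rows exchanged. Lemma A.1 now shows that $\lambda=\mu$ is tied, and that $a$ and $b$ are constant on each keyed class.

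Given $u$ and $K$, choose one key $k_j$ for each keyed class $j$. Choose it so that $e^{\langle\lambda,k_j\rangle}$ is the mean of $e^{\langle\lambda,K_v\rangle}$ over the cells $v$ with $d(u,v)$ in class $j$. Assigning these keys by class defines a certified two-head kernel $M'$ with the same denominators at $u$. For $v$ in a keyed class $j$,

$$M(u,v)=M'(u,v)\,e^{\langle\lambda,K_v-k_j\rangle},$$

and $M(u,v)=M'(u,v)$ otherwise. Applying an element of $\Gamma_n$ to $u$ and $K$ leaves the defining means unchanged. By Proposition A.2, it also preserves $M'$. Hence $M$ commutes with $\Gamma_n$. ∎

### A.4 Constructions

*Proof of Theorem 4.2.* From the cell $(r,c)$, the number of positive offsets of $B$ that land on the board is $\max(n-2-r,0)$ if $c\ge1$. It is $\min(n-2,n-1-r)$ if $c=0$. The negative offsets are counted by a half-turn. The total is $n-3$ in the interior and $n-2$ on the boundary.

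Every window contains each residue modulo $N$ once, so $Z_s=1$. Therefore $Z_{a_1}=Z_{a_2}$ equals $2n-1$ in the interior and $2n$ on the boundary, while $Z_{a_3}=2$. We obtain

$$A_1-A_2=\operatorname{diag}(n/Z_{a_1})(S-I),\qquad A_3=\tfrac12(S+J/N).$$

Subtracting gives Eq. (1), whose right side is $D_4$-invariant.

Conversely, a symmetry of this kernel preserves the interior and its side adjacency. That graph is a square grid of side $n-2\ge3$, with automorphism group $D_4$. Distinct boundary cells have distinct sets of interior neighbors, so the action on the interior determines the permutation. ∎

For the remaining constructions, note that any function $\varphi$ of position is the window sum of a table $t_\varphi$. Set $t_\varphi(0)=\varphi(0)$, set $t_\varphi(-i)=\varphi(i)-\varphi(i-1)$ for $i\ge1$, and set $t_\varphi=0$ at positive offsets.

The *profile* of row $i$ of a matrix $T$ is the function $d\mapsto T(i,i+d\bmod N)$ on $\mathbb Z/N$.

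**Lemma A.3.** *If $T$ has zero row sums and at most $L$ distinct profiles, then $J/N+\varepsilon T$ is an $(L+1)$-head kernel for all small $\varepsilon>0$.*

*Proof.* Let $\varphi(u)\in\{1,\dots,L\}$ index the profile $T_{\varphi(u)}$ of row $u$. Choose distinct $C_0,\dots,C_L>N\max|t_\varphi|$, and expand

$$
\frac{\prod_{l=1}^L(z-l)}{\prod_{h=0}^L(z+C_h)}=\sum_{h=0}^L\frac{w_h}{z+C_h}.
$$

All $w_h$ are nonzero, and they sum to $1$. The matrix $\big(w_h/(l+C_h)\big)_{l,h}$ has rank $L$ by the Cauchy determinant. So there are linear combinations $F_h$ of the profiles such that $\sum_hw_hF_h/(l+C_h)=T_l$ for every $l$. Viewed as $N$-periodic tables, the $F_h$ have zero window sums.

The tables $a_h=C_h/N+t_\varphi+\varepsilon F_h$ are positive for small $\varepsilon$ and have window sums $C_h+\varphi$. In a row with $\varphi=l$, we have $\sum_hw_h/(l+C_h)=0$, so $t_\varphi$ cancels. Also, $\sum_hw_hC_h/(l+C_h)=1$. The row therefore equals $1/N+\varepsilon T_l$. ∎

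**Lemma A.4.** *For any function $\varphi$ on cells and all large $C$, the matrix $\operatorname{diag}\big(1/(C+\varphi)\big)(I-J/N)$ is a two-head kernel.*

*Proof.* Let $a=C/N+t_\varphi$ and $a'=a+\mathbf 1_{\{0\}}-1/N$. Both tables are positive for large $C$ and have window sums $C+\varphi$. Subtract the head of $a$ from the head of $a'$. ∎

### A.5 Proof of Theorem 4.3

**Color refinement.** For an interior cell $u$, let $\mathcal N_1(u)$ be its four side neighbors and $\mathcal N_2(u)$ its four diagonal neighbors. For a boundary cell, take these sets to be empty in the three-head case. In the four-head case, take the corresponding neighbors on the $n\times n$ torus.

The matrices $T_i(u,\cdot)=\mathbf 1_{\mathcal N_i(u)}-|\mathcal N_i(u)|\mathbf 1_{\{u\}}$ are $D_4$-invariant. In the first case they have two profiles. In the second they have three: one for the first column, one for the last, and one for the rest. Lemma A.3 supplies the required layers.

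Let the color $c_0(\xi,u)$ consist of $\xi_u$ and the orbit of $u$. Let $c_{t+1}(\xi,u)$ consist of $c_t(\xi,u)$ and the multisets of colors $c_t$ on $\mathcal N_1(u)$ and $\mathcal N_2(u)$.

A certified network computes these colors on non-constant boards. Encode symbols, and later colors, by real numbers that are linearly independent over $\mathbb Q$. A uniform head supplies the mean $\bar X$, which differs from every $X_u$ when the board is non-constant. Apply Lemma A.4 with $\varphi$ the orbit index. It supplies $(X_u-\bar X)/(C+\varphi(u))$, from which a cellwise map recovers the orbit.

In each later round, a uniform head and two layers from Lemma A.3 write to separate channels. They supply the neighbor sums, which determine the multisets. All cellwise maps have finite domains, so they can be taken to be ReLU networks.

It remains to show that, for some $t=O(n)$, the color $c_t(\xi,u)$ determines $(\xi,u)$ up to $D_4$. In the three-head case, we need this only for interior $u$.

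**Local geometry.** Use coordinates centered at the middle of the board. Call a cell *regular* if its stabilizer is trivial.

Suppose that $w\ne w'$ lie in one orbit and are ordinary grid neighbors of $v$ of the same type. Then $|w|=|w'|$ and $|w-v|=|w'-v|$, so $v\perp w-w'$. The reflection in $D_4$ that exchanges $w-v$ and $w'-v$ thus fixes $v$ and exchanges $w$ and $w'$.

Hence, for an orbit $O$, every nonempty set $\mathcal N_i(v)\cap O$ is a single orbit of the stabilizer of $v$, provided that $v$ or $O$ is interior. Wrapped torus edges do not interfere, because they join boundary cells.

For $n\ge6$, every cell other than the center and the corners has a regular interior neighbor. The center and each corner have an interior neighbor whose stabilizer is contained in their own.

**Reconstruction.** Suppose $c_t(\xi,u)=c_t(\xi',u')$. By symmetry, take $u'=u$. Say that $v$ *agrees at level $l$* if $c_l(\xi,v)=c_l(\xi',v)$. This implies agreement at all lower levels.

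If $v$ agrees at level $l+1$, the two boards have the same multiset of colors $c_l$ on each set $\mathcal N_i(v)\cap O$ as above. This gives two rules.

1. Any chosen cell of that set agrees at level $l$ after replacing $\xi'$ by $g\xi'$, for some $g$ fixing $v$.
2. If all but one cell of that set agree at level $l$, so does the last.

At most two uses of rule 1 produce an agreeing regular interior cell, using only symmetries that fix $u$. By rule 2, agreement passes from a regular interior cell to all its neighbors.

The regular interior cells of each octant are connected by neighbor steps. Adjacent octants contain neighboring regular interior cells, except across an axis of an odd board. There we pass from $(2,1)$ to $(2,0)$ and then to $(2,-1)$ by rule 2, or along an image of this path.

Agreement thus reaches all regular interior cells, and then every cell except possibly the center and the corners. Each of those is the only member of its orbit adjacent to some agreeing interior cell, so it agrees too.

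These paths have length $O(n)$, and each step loses one level. For a suitable $t=O(n)$, we conclude that $\xi=g\xi'$ for some $g$ fixing $u$. Hence $\Phi(\xi)_u=\Phi(\xi')_u$, and a final cellwise map outputs this value. ∎

### A.6 Vocabulary and contrast

*Proof of Proposition 4.4.* With one head, an entry depends only on its offset class and the parity of the query position. With two heads, Proposition A.2 allows at most three numbers per orbit for the non-central rows, and one per orbit for the central row. There are $\Theta(n^2)$ orbits, and Lemma A.4 gives the matching lower bound.

For three heads, choose an orbit $O$ of cells at distance at least $n/4$ from the boundary. Choose also an orbit of nonzero displacements with coordinates at most $n/4$ in absolute value. Let $T(u,u+\delta)=1$ for these $u$ and $\delta$, let the other off-diagonal entries be zero, and set the diagonal so that rows sum to zero.

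The matrix $T$ is invariant and has two profiles, so it lies in the span by Lemma A.3. The $\Omega(n^4)$ choices have disjoint off-diagonal supports. The upper bound $N^2$ is immediate. ∎

*Proof of Proposition 4.5.* For one head, write $Z_a(i)=Z^-(i)+Z^+(i)$, separating negative from nonnegative offsets. Then $Z^-$ is nondecreasing and $Z^+$ is nonincreasing. Also, $Z^+(i)\ge a(1)$ for $i\le N-2$. For $1\le i\le N-2$, it follows that

$$
\Big|\frac1{Z_a(i)}-\frac1{Z_a(i-1)}\Big|\le\Big[\frac1{Z^-(i-1)+a(1)}-\frac1{Z^-(i)+a(1)}\Big]+\Big[\frac1{Z^+(i)}-\frac1{Z^+(i-1)}\Big].
$$

Each bracket telescopes to at most $1/a(1)$. So the sequence $A(i,i+1)=a(1)/Z_a(i)$ has total variation at most $2$. The sequence $M(i,i+1)$ therefore has total variation at most $2\sum_h|w_h|$.

This sequence passes from a line break to an interior cell and back to a line break $n-2$ times. Its total variation is thus at least $2(n-2)\gamma(M)$, which proves the bound. The value for Eq. (1) is $\gamma=\frac16\cdot\frac1{4n-2}$. ∎
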